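\documentclass[runningheads]{llncs}

\usepackage{amsmath, amssymb, microtype, hyperref, geometry, tikz}

\newcommand{\R}{\mathbb{R}}
\newcommand{\md}{d_{\mathrm{mon}}}
\newcommand{\mD}{D_{\mathrm{mon}}}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rmk}{Remark}

\title{On the Monotone Diameter of a 2-Sum and the Diameter of a 3-Sum of Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for 2-Sums and 3-Sums}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A 2-sum of polyhedra joins two systems by one linking constraint. Borgwardt, Grewe and Lee proved that its diameter is at most quadratic in the diameters of the two systems and their slices. We give two constructions that limit how far this theorem can be extended.

First, there is no subexponential analogue for monotone walks, which are the walks taken by the simplex method. We construct a simple 4-polytope in which every linear objective can be optimized from every vertex in $O(\log n)$ improving steps. The same holds in every slice by a level set of the linking function. Yet a 2-sum of two copies requires $2n$ improving steps. Second, no analogous bound holds for the 3-sum. Two simple polytopes, all of whose sections along the two linking constraints have diameter at most $7$, can have a 3-sum of arbitrarily large diameter. In both results, the diameters of the parts are taken over all right-hand sides of the linking constraints, with the other right-hand sides fixed.
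\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{diameter} of a polytope is the largest distance between two vertices in its graph. The \emph{monotone diameter} is the largest number of steps needed to reach an optimal vertex when every step must improve a linear objective. The maximum is taken over all objectives and all starting vertices. Both quantities are studied as lower bounds for the simplex method, but only the second accounts for the fact that the method never takes a worsening step.

One way to bound diameters is to decompose the constraint matrix. The $2$-sum and the $3$-sum, known from Seymour's decomposition of totally-unimodular matrices \cite{s-80}, join two systems by one and by two linking constraints, respectively. We call the two systems the \emph{blocks}. Following their work on parallel and series connections \cite{bgl-22}, Borgwardt, Grewe and Lee \cite{bgl-23} proved a quadratic bound on the diameter of a $2$-sum, and a linear bound for the special case of appending a unit column. Their walks are assembled from walks in the blocks and in the \emph{sections} of the blocks, that is, the polyhedra obtained by fixing a block's contribution to the linking constraint. These walks need not be monotone. The authors also suggest that their approach can lead to a polynomial bound for $3$-sums.

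In this paper, we ask whether short walks in the blocks and their sections still guarantee short walks in the sum if we require monotonicity, or if we allow a second linking constraint. The answer to both questions is no.

Our main result (Theorem \ref{thm:monotone}) concerns monotone walks. For every odd $n\geq 3$, we construct a simple $4$-dimensional block with $O(n)$ facets such that the block and all of its sections have monotone diameter $O(\log n)$. A $2$-sum of two copies is a simple $7$-polytope with diameter $O(\log^2 n)$ and monotone diameter at least $2n$. Thus, one linking constraint can increase the number of pivots exponentially, for every pivot rule. For simple $4$-dimensional blocks, exponential growth is the worst possible.

Our second result (Theorem \ref{thm:3sum}) concerns arbitrary walks. We construct simple blocks, of growing dimension, whose sections have diameter at most $7$ and whose $3$-sum has diameter at least $n$. Here a section may fix both linking functions or any one linear combination of them. Consequently, the diameter of a $3$-sum is not bounded by any function of the diameters of the blocks and their sections.

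We note two restrictions. The bound in \cite{bgl-23} is stated in terms of the largest diameters over \emph{all} right-hand sides of the block matrices. We vary only the right-hand sides of the linking constraints. This is all that a quadratic bound for the $2$-sum requires (Proposition \ref{prp:quadratic}), but we do not bound the diameters of our blocks when their other right-hand sides change. Also, our lower bounds are linear in the number of facets, so they do not bear on the Hirsch conjecture or its polynomial version.

The closest lower bounds that we know concern Minkowski sums. Deza and Pournin \cite{dp-19} showed that two pyramids, each of diameter $2$, can have a Minkowski sum of arbitrarily large diameter. Black \cite{b-26} recently used a Minkowski sum to construct lattice polytopes in $[0,3]^{6k}$ with monotone diameter at least $2^k-1$, although their diameters are linear in $k$. In his construction, as in ours, monotone walks are forced to follow a long shadow path. Neither construction is a $2$-sum or a $3$-sum with controlled sections. For us, the main difficulty is that the block must admit short monotone walks for every objective. We borrow two familiar ideas: our block is a piecewise-linear variant of a deformed product \cite{az-99}, and its shortcuts form a balanced hierarchy in the manner of Dobkin and Kirkpatrick \cite{dk-85}.

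\subsection{Outline}

In the rest of Section \ref{sec:intro}, we fix notation, define sections, and restate the upper bounds of \cite{bgl-23} in these terms. In Section \ref{sec:monotone}, we construct the $4$-dimensional block and prove Theorem \ref{thm:monotone}. We then show that, in contrast, the linear bound for a unit column does have a monotone analogue. In Section \ref{sec:3sum}, we prove Theorem \ref{thm:3sum}. Section \ref{sec:outlook} lists some open questions.

\subsection{Notation and Terminology}\label{subsec:notation}

All polyhedra in this paper are bounded, and objectives are maximized. A walk is \emph{monotone} for a linear objective $f$ if $f$ strictly increases at each step. We write $d(K)$ and $\md(K)$ for the diameter and the monotone diameter of a polytope $K$, and we set both to $0$ if $K$ is empty. All constants in $O(\cdot)$ are absolute.

Every polytope is affinely isomorphic, through its slack variables, to a polytope in standard form, on which every affine function is given by a row vector. We may therefore describe blocks in any convenient coordinates.

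Let $X$ and $Y$ be blocks, and let $a$ and $b$ be row vectors. In the reduced form of \cite[Section 1.2]{bgl-23}, the summands and their $2$-sum are
\begin{equation}\label{eqn:2sum}
\begin{gathered}
P=\{(x,s): x\in X,\ ax+s=\alpha,\ s\geq 0\},\qquad Q=\{y\in Y: by=\beta\},\\
P\oplus_2 Q=\{(x,y)\in X\times Y: ax+by=\alpha+\beta\}.
\end{gathered}
\end{equation}
For the $3$-sum, we use \cite[Definition 5]{bgl-23} with unit vectors as the distinguished columns. This gives
\begin{equation}\label{eqn:3sum}
\begin{aligned}
P&=\{(x,s_1,s_2): x\in X,\ a_1x+s_1+s_2=\alpha_1,\ a_2x+s_2=\alpha_2,\ s_1,s_2\geq0\},\\
Q&=\{(s_1,s_2,y): y\in Y,\ s_1+b_1y=\beta_1,\ s_1+s_2+b_2y=\beta_2,\ s_1,s_2\geq0\},\\
P\oplus_3Q&=\{(x,y)\in X\times Y: a_ix+b_iy=\alpha_i+\beta_i \text{ for } i=1,2\}.
\end{aligned}
\end{equation}
We also refer to these polytopes as a $2$-sum and a $3$-sum of the blocks $X$ and $Y$.

\subsection{The Sections of a Block}

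\begin{defi}
Let $X$ be a block with linking map $\pi$, where $\pi(x)=ax\in\R$ for a $2$-sum and $\pi(x)=(a_1x,a_2x)\in\R^2$ for a $3$-sum. A section of $X$ is a polytope $\{x\in X:\pi(x)\in L\}$, where $L$ is an affine subspace of $\R$ or $\R^2$, respectively. We write $D(X)$ and $\mD(X)$ for the largest diameter and the largest monotone diameter of a section of $X$.
\end{defi}

The block is one of its own sections. For a $2$-sum, the other sections are the \emph{slices} $\{x\in X: ax=s\}$. In the notation of \cite{bgl-23}, the block is $P_A$, the polyhedra $P(y)$ are slices, and $D(X)\leq\max\{d(A),d(\bar A)\}$.

The next two statements are versions of Theorems 2 and 1 of \cite{bgl-23}. We include short proofs to show that the bounds depend only on sections.

\begin{lem}\label{lem:cut}
If $K$ is a polytope and $H^+$ is a closed halfspace with boundary $H$, then
\[
d(K\cap H^+)\leq d(K)+d(K\cap H)+2.
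\]
\end{lem}

\begin{proof}
We may assume that $K\cap H^+\not\subseteq H$. Then every vertex of $K\cap H^+$ is within one step of a vertex off $H$, which is a vertex of $K$. Join two such vertices by a shortest walk in $K$. If the walk meets $H$, replace the part between its first and last points on $H$ by a walk in the face $K\cap H$.
\qed
\end{proof}

\begin{prp}\label{prp:quadratic}
If $R$ is a $2$-sum of blocks $X$ and $Y$ with $D(X),D(Y)\leq D$, then $d(R)\leq(3D+6)(3D+4)$.
\end{prp}

\begin{proof}
A \emph{slab} of a block is the part between two slices. By Lemma \ref{lem:cut}, every slab has diameter at most $3D+4$. The projection $X'$ of $R$ to $X$ is a slab, and $R$ is the intersection of $X'\times Y$ with a hyperplane. Hence, every vertex of $R$ lies in a face $R_e=\{(x,y)\in R:x\in e\}$, where $e$ is a vertex or an edge of $X'$. Each $R_e$ is nonempty and is affinely isomorphic to a slab of $Y$ or to the product of $e$ and a slice of $Y$. Thus, $d(R_e)\leq 3D+4$. A shortest walk in $X'$ joins any two of these faces by a chain of at most $3D+6$ of them in which consecutive faces intersect.
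\qed
\end{proof}

\section{An Exponential Lower Bound for Monotone Walks in the 2-Sum}\label{sec:monotone}

We begin with the idea. The graph of our block contains a long chain of \emph{stages}, together with shortcuts that can be reached by leaving the chain. Each stage has an objective for which all of its exits are worsening steps. These objectives differ from stage to stage, and a fixed objective can close only a bounded number of stages. In the $2$-sum, however, a step in one block moves the other block along an edge. This adds a multiple of the linking function to the objective, and the multiplier changes as the walk proceeds. We arrange that it always closes the current stage.

The stages are built from three concave functions on the rectangle $\Omega=[-6,6]\times[-30,30]$:
\begin{align*}
\phi(z)&=\min\{z_1+5z_2,\ -z_1+3z_2,\ -z_1-7z_2\},\\
\psi(z)&=\min\{6z_1+3z_2,\ 40-2z_1+3z_2,\ 96-10z_1+11z_2,\ 46-z_1-8z_2\},\\
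\chi(z)&=\min\{-z_1,\ z_1+z_2+1,\ z_1-z_2-1\}.
\end{align*}
Each function subdivides $\Omega$ into its regions of linearity, which are separated by \emph{creases}. The creases are the ten segments in Table \ref{tab:creases} and one more crease of $\psi$, from $(5,-2)$ to $(5,1)$. The \emph{overlay} of two functions is the common refinement of their subdivisions. No endpoint of a crease of one function lies on a crease of another function. Creases meet the boundary of $\Omega$ only in the relative interiors of the two sides $z_1=\pm6$.

\begin{table}
\centering
\caption{The creases that reach the boundary of $\Omega$. The last three columns give the derivatives in the stated direction just before the end of the crease.}
\label{tab:creases}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{c|ccc|rrr}
crease of & start & end & direction & $\phi'$ & $\psi'$ & $\chi'$\\ \hline
$\phi$ & $(0,0)$ & $(-6,1)$ & $(-6,1)$ & $-1$ & $-33$ & $-7$\\
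$\phi$ & $(0,0)$ & $(6,-6)$ & $(1,-1)$ & $-4$ & $-21$ & $-1$\\
$\phi$ & $(0,0)$ & $(6,0)$ & $(1,0)$ & $-1$ & $-2$ & $-1$\\ \hline
$\psi$ & $(5,-2)$ & $(6,-1)$ & $(1,1)$ & $2$ & $1$ & $-1$\\
$\psi$ & $(5,-2)$ & $(-6,-24)$ & $(-1,-2)$ & $-11$ & $-12$ & $-3$\\
$\psi$ & $(5,1)$ & $(6,12/11)$ & $(11,1)$ & $-18$ & $-19$ & $-11$\\
$\psi$ & $(5,1)$ & $(-6,8)$ & $(-11,7)$ & $-38$ & $-45$ & $-18$\\ \hline
$\chi$ & $(0,-1)$ & $(-6,-1)$ & $(-1,0)$ & $-1$ & $-6$ & $-1$\\
$\chi$ & $(0,-1)$ & $(6,11)$ & $(1,2)$ & $-15$ & $-17$ & $-1$\\
$\chi$ & $(0,-1)$ & $(6,-13)$ & $(1,-2)$ & $-9$ & $-32$ & $-1$
\end{tabular}
\end{table}

We will use two paths from the origin to the boundary; see Figure \ref{fig:overlay}. The path $W_1$ is the first crease in the table. It meets no crease of $\psi$ or $\chi$, so it is a single edge in both overlays that involve $\phi$. The path $W_2$ lies in the overlay of $\phi$ and $\psi$ and has the following vertices and values:
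\begin{equation}\label{eqn:W2}
\begin{array}{c|cccc}
z&\ (0,0)\ &\ (4,-4)\ &\ (5,-2)\ &\ (6,-1)\ \\ \hline
\phi(z)&0&-16&-11&-9\\
\psi(z)&0&12&24&25
\end{array}
\end{equation}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.45]
\draw[gray] (-6,-7)--(-6,3);
\draw[gray] (6,-7)--(6,3);
\draw[line width=4pt, orange!45] (-6,1)--(0,0)--(4,-4)--(5,-2)--(6,-1);
\begin{scope}
\clip (-6,-7) rectangle (6,3);
\draw[thick] (-6,1)--(0,0)--(6,-6);
\draw[thick] (0,0)--(6,0);
\draw[thick, blue, dashed] (-6,-24)--(5,-2)--(5,1)--(-6,8);
\draw[thick, blue, dashed] (5,-2)--(6,-1);
\draw[thick, blue, dashed] (5,1)--(6,1.091);
\end{scope}
\fill (0,0) circle (5pt);
\fill (4,-4) circle (5pt);
\fill (5,-2) circle (5pt);
\fill (5,0) circle (5pt);
\fill (5,1) circle (5pt);
\node at (-3,-0.4) {$W_1$};
\node at (1.2,-2.5) {$W_2$};
\node at (0.2,0.7) {$0$};
\end{tikzpicture}
\caption{Part of the overlay of $\phi$ (solid) and $\psi$ (dashed), with the paths $W_1$ and $W_2$.}
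\label{fig:overlay}
\end{figure}

Fix an odd integer $n\geq3$, and let $r=100$. For $0\leq i\leq 3n$, we define a slope $\sigma_i$, a function $\rho_i$ and a breakpoint $\tau_i$ by
\[
\begin{array}{c|ccc}
i&\quad 3j\quad&\quad 3j+1\quad&\quad 3j+2\quad\\ \hline
\sigma_i& r^{-2j}&3r^{-2j-2}&2r^{-2j-2}\\
\rho_i& r^{j+1}\phi& r^j\psi& r^{j+1}\chi\\
\tau_i&6j-3&6j+1&6j+2
\end{array}
\]
and we set $\tau_{3n+1}=6n+1$. The slopes are positive and strictly decreasing. Let $\ell_i(t)$ be the affine function with slope $\sigma_i$ determined by $\ell_0(t)=t+4$ and $\ell_i(\tau_i)=\ell_{i-1}(\tau_i)$. The polygon
\[
\Pi=\{(t,h): -3\leq t\leq 6n+1,\ 0\leq h\leq \ell_i(t)\text{ for all } i\}
\]
has one upper edge above each interval $[\tau_i,\tau_{i+1}]$. We attach $\rho_i$ to this edge, and we attach the zero function to the three remaining edges. For $\delta>0$, let
\[
X^0=\{(t,h,z): z\in\Omega,\ -3\leq t\leq 6n+1,\ 0\leq h\leq \ell_i(t)+\delta\rho_i(z)\text{ for all } i\}.
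\]
This is a polytope because each $\rho_i$ is a minimum of affine functions. Let $\Pi_z=\{(t,h):(t,h,z)\in X^0\}$. For small $\delta$, every $\Pi_z$ is close to $\Pi$ and has the same edge normals. We say that a vertex of $\Pi_z$ lies \emph{over} the corresponding vertex of $\Pi$.

\begin{lem}\label{lem:X0}
For small $\delta$, the polytope $X^0$ is simple, and its graph consists of the following.
\begin{enumerate}
\item Over each vertex of $\Pi$, there is a copy of the graph of the overlay of the functions attached to the two incident edges. We call its edges transversal.
\item For each edge $e$ of $\Pi$ and each vertex $z$ of the subdivision attached to $e$, the edge of $\Pi_z\times\{z\}$ corresponding to $e$ is an edge of $X^0$. We call it longitudinal.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the smallest face containing a point $(t,h,z)$. If $(t,h)$ is interior to $\Pi_z$, the face has dimension at least $2$. If $(t,h)$ is interior to an edge of $\Pi_z$, its dimension is one more than that of the smallest cell containing $z$ in the attached subdivision. If $(t,h)$ is a vertex of $\Pi_z$, its dimension is that of the smallest cell containing $z$ in the overlay. This gives the stated graph.

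A vertex of an overlay is a trivalent interior vertex of one subdivision, a crossing of two creases, the end of one crease on the boundary, or a corner of $\Omega$. In each case, exactly four of the linear inequalities defining $X^0$ are tight.
\qed
\end{proof}

Next, we add the shortcuts. The \emph{ports} are the $n+1$ points on the upper boundary of $\Pi$ with $t=6j+\frac12$, for $0\leq j\leq n$. A \emph{node} is a port or a vertex of $\Pi$. We join the first and the last port by a chord. We then split the remaining ports into two consecutive groups whose sizes are even and differ by at most $2$, and we repeat the construction in each nonempty group. The resulting chords are pairwise disjoint and cut $\Pi$ into \emph{regions}. Each region contains $O(1)$ nodes, and the adjacency graph of the regions is a tree of diameter $O(\log n)$.

For each chord $c$, let $\kappa_c(t,h)$ be an affine function whose zero set is the line through $c$. Let $\zeta=\sum_c|\kappa_c|$. For $\eta>0$, our block is
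\[
X=\{(t,h,z)\in X^0: |z_1|\leq 6-\eta\,\zeta(t,h)\},
\]
with linking function $t$. It is a polytope because $\zeta$ is convex and piecewise linear. Its two \emph{sides} are the sets $\Sigma_\pm=\{x\in X:\pm z_1=6-\eta\zeta\}$. They replace the facets $\Sigma^0_\pm=\{x\in X^0: z_1=\pm6\}$.

For small $\delta$, the hyperplanes $\kappa_c=0$ contain no vertex of $X^0$, and no two of them meet in $X^0$. Let $G$ be the graph obtained from the graph of $X^0$ by subdividing the two facets $\Sigma^0_\pm$ along these hyperplanes. In each of the two facets, the hyperplane of a chord cuts out a polygon. The boundary of this polygon consists of a path over each of the two ports and a copy of the chord at each of two corners of $\Omega$. We call the edges of the paths transversal and the copies of the chord longitudinal. Thus, $G$ has $O(1)$ vertices over each node, and $z$ is constant along every edge that joins vertices over different nodes.

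We call a vertex of $G$ \emph{inner} if $z$ is interior to $\Omega$, and \emph{outer} otherwise. Every outer vertex lies on $\Sigma^0_+$ or $\Sigma^0_-$.

\begin{lem}\label{lem:X}
If $\delta$ is small and $\eta$ is small in terms of $\delta$, then $X$ is a simple $4$-polytope with $O(n)$ facets and graph $G$. Each side is a union of facets, one for each region. As $\eta\to0$, each vertex $v$ of $X$ tends to the corresponding vertex $v^0$ of $G$. The inner vertices, and the directions of the edges at them, are the same as in $X^0$.
\end{lem}

\begin{proof}
The hyperplanes $\kappa_c=0$ cut $X^0$ into simple polytopes, one for each region. On each of these pieces, $\zeta$ is affine, so passing to $X$ perturbs two facet inequalities of the piece. A small perturbation of a simple polytope preserves its combinatorial type and moves its vertices continuously. The affine functions on different pieces are different, so the perturbed facets are distinct facets of $X$. All other inequalities are unchanged.

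Hence, the graph of $X$ is $G$. A vertex over a port lies on two of the new facets and two old facets, and every other vertex still lies on four facets. An inner vertex lies on no new facet, which gives the last claim.
\qed
\end{proof}

From now on, $\delta$ and $\eta$ are as in Lemma \ref{lem:X}. We also require that the $t$-coordinate of each vertex of $X$ is within $\frac1{10}$ of that of its node.

For $0\leq j<n$, \emph{stage $j$} consists of the inner vertices over the three breakpoints $6j+1$, $6j+2$ and $6j+3$. For $0\leq j\leq n$, the \emph{axis edge} $E_j$ is the longitudinal edge with $z=0$ over the upper edge above $[6j-3,6j+1]$. The subgraph on the inner vertices is a chain: $E_0$, stage $0$, $E_1$, stage $1$, \ldots, $E_n$. An \emph{exit} of a stage is an edge from one of its vertices to an outer vertex. Every exit is transversal and follows the last part of a crease in Table \ref{tab:creases}.

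Consider an objective $f=\lambda t+\gamma h+\mu z$, where $\mu\in\R^2$, and let $\theta_i=\lambda+\gamma\sigma_i$. Along an inner longitudinal edge with slope $\sigma_i$, we have $df/dt=\theta_i$. Over the breakpoint $\tau_i$, where $1\leq i\leq 3n$, we have
\[
t=\tau_i+\delta\,\frac{\rho_i(z)-\rho_{i-1}(z)}{\sigma_{i-1}-\sigma_i},\qquad h=\ell_i(t)+\delta\rho_i(z),
\]
and therefore
\begin{equation}\label{eqn:objective}
f=\text{constant}+\delta\,\frac{\theta_{i-1}\rho_i(z)-\theta_i\rho_{i-1}(z)}{\sigma_{i-1}-\sigma_i}+\mu z.
\end{equation}

We first show that each stage is closed by a suitable objective.

\begin{lem}\label{lem:closed}
The objective $g_j=h+r^{-2j-1}t$ strictly decreases along every exit of stage $j$.
\end{lem}

\begin{proof}
For $i=3j,\ldots,3j+3$, the numbers $r^{2j+2}\theta_i$ are $r^2+r$, $r+3$, $r+2$ and $r+1$. By Equation \ref{eqn:objective}, up to additive constants and positive factors, $g_j$ equals
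\[
(r+1)(\psi-\phi)-2\phi,\qquad r(r+3)\chi-(r+2)\psi,\qquad r(r+2)\phi-(r+1)\chi
\]
over the three breakpoints of the stage. Over the first breakpoint, the exits follow creases of $\phi$ and $\psi$, and Table \ref{tab:creases} gives $\psi'-\phi'\leq-1$. Over the second, they follow creases of $\psi$ and $\chi$, and $\chi'\leq-1$. Over the third, they follow creases of $\chi$ and $\phi$, and $\phi'\leq-1$. All derivatives in the table are at most $45$ in absolute value. Because $r=100$, each of the three functions has a negative derivative along its exits.
\qed
\end{proof}

In contrast, no single objective closes many stages.

\begin{lem}\label{lem:escape}
For every objective $f$ and every vertex $v$ of $X$, there is a monotone walk of length $O(1)$ from $v$ to a vertex that is outer or optimal.
\end{lem}

\begin{proof}
We may assume that $f\neq0$. Let
\[
\xi_j=(\delta r^{3j}\lambda,\ \delta r^j\gamma,\ \mu)\in\R\times\R\times\R^2.
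\]
We have $\sigma_{i+3}=r^{-2}\sigma_i$ and $\rho_{i+3}=r\rho_i$. By Equation \ref{eqn:objective} and the formula for $\theta_i$, an edge at a vertex of stage $j$ is improving if and only if a certain linear form in $\xi_j$ is positive. These forms do not depend on $j$, $n$, $\delta$ or $\eta$.

Call a vector $\xi$ \emph{good} if the orientation that it induces has the following property: whenever an axis edge is directed into the stage, there is a directed path of transversal edges from its head to an outer vertex. We check that the following vectors are good.
\begin{enumerate}
\item For $\xi=(1,0,0)$ and $\xi=(0,1,0)$, both axis edges are directed toward larger $t$. The stage is entered at $z=0$ over its first breakpoint. There, up to an additive constant and a positive factor, the objective is $\psi-r\phi$ or $r\psi-3\phi$, respectively. The first increases along $W_1$ by Table \ref{tab:creases}, and the second increases along $W_2$ by (\ref{eqn:W2}).
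\item For $\xi=(-1,0,0)$ and $\xi=(0,-1,0)$, both axis edges are directed toward smaller $t$. The stage is entered at $z=0$ over its third breakpoint. There, the objective is $\chi-r\phi$ or $\chi-2r\phi$, respectively, in the same sense. Both increase along $W_1$.
\item For $\xi=(0,0,\mu)$ with $\|\mu\|=1$, the objective is linear in $z$. The edges at an interior vertex of an overlay positively span the plane, so one of them is improving. Hence, a directed transversal path leads from every vertex of the stage to an outer vertex.
\end{enumerate}
In each case, we used finitely many strict inequalities, so all nearby vectors are good as well. The listed vectors form a compact set, and positive multiples of good vectors are good. Thus, there is an absolute constant $M>1$ such that $\xi_j$ is good whenever one of the three numbers
\[
\delta r^{3j}|\lambda|,\qquad \delta r^j|\gamma|,\qquad \|\mu\|
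\]
exceeds $M$ times each of the other two. If $\xi_j$ is not good, then two of these numbers are nonzero and within a factor $M$ of each other. Their ratio changes by a fixed factor $r$, $r^2$ or $r^3$ from one stage to the next. It follows that at most $m=3\lfloor 2\log_rM+1\rfloor$ of the vectors $\xi_j$ are not good.

Now follow any monotone walk from $v$ toward an optimal vertex. Each stage has $O(1)$ vertices, and the stages form a chain. Within $O(m)$ steps, the walk therefore reaches an outer or optimal vertex, or it enters $m+1$ different stages through axis edges. In the last case, we stop when it first enters a stage whose vector is good, and we follow transversal edges to an outer vertex.
\qed
\end{proof}

Once a walk reaches a side, it can use the chords. Let $X_+$ and $X_-$ be the facets of $X$ with $z_2=30$ and $z_2=-30$. All of their vertices are outer.

\begin{lem}\label{lem:side}
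Let $K\in\{X,X_+,X_-\}$, let $\Sigma$ be a side, and let $f$ be an objective. From every vertex in $\Sigma\cap K$, a monotone walk in $\Sigma\cap K$ of length $O(\log n)$ reaches a vertex that has no improving edge in $\Sigma\cap K$.
\end{lem}

\begin{proof}
The set $\Sigma\cap K$ is a union of faces $F_C$, one for each region $C$. Each has $O(1)$ vertices, and two of them meet only if their regions are adjacent. While the current vertex has an improving edge in some $F_C$, we walk to an optimal vertex of that face. No face is used twice, and consecutive faces meet. Thus, the regions used form a path in a tree of diameter $O(\log n)$.
\qed
\end{proof}

We combine the last two lemmas to treat all objectives and all sections.

\begin{lem}\label{lem:block}
For sufficiently small $\eta$, we have $\mD(X)=O(\log n)$.
\end{lem}

\begin{proof}
First, consider a slice $\{x\in X:t=s\}$. The inequality $h\leq\ell_i(t)+\delta\rho_i(z)$ can be tight on it for at most two indices $i$. The slice projects to a vertical segment in the $(t,h)$-plane, which crosses the line of each chord at most once. Hence, the pieces of $X^0$ that the slice meets form a path in the tree of regions. It follows that the slice meets $O(\log n)$ facets of $X$. It has dimension at most $3$, so it has $O(\log n)$ vertices, and its monotone diameter is $O(\log n)$.

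It remains to bound $\md(X)$. We prove that $\md(K)=O(\log n)$, first for $K=X_\pm$ and then for $K=X$. Let $K^0$ be the corresponding face of $X^0$. Let $S$ be the set of objectives with $\|(\lambda,\gamma,\mu)\|=1$, where we also require $\mu_2=0$ if $K=X_\pm$. It suffices to consider $f\in S$.

For each $f^*\in S$, there are a neighborhood $U$ of $f^*$ and a number $\eta^*>0$ such that
\begin{equation}\label{eqn:guide}
f^*(v^0)<f^*(w^0)\quad\Longrightarrow\quad f(v)<f(w)
\end{equation}
for all $f\in U$, all $\eta<\eta^*$ and all vertices $v,w$ of $K$. Finitely many of these neighborhoods cover $S$. We may therefore fix $\eta$ so small that every $f\in S$ satisfies (\ref{eqn:guide}) for some $f^*=\lambda^*t+\gamma^*h+\mu^*z$ in $S$. In particular, if $v$ is optimal for $f$, then $v^0$ is optimal for $f^*$.

We will use the following observation, labeled ($\ast$): if $u$ is the last vertex of a walk from Lemma \ref{lem:side} in the side $\Sigma$, then $u^0$ maximizes $f^*$ over the polytope $\Sigma^0\cap K^0$. Otherwise, by convexity, there are better points of $\Sigma^0\cap K^0$ arbitrarily close to $u^0$. Some cell of the subdivision by the hyperplanes $\kappa_c=0$ then has an edge at $u^0$ that improves $f^*$. By (\ref{eqn:guide}), the corresponding edge in $\Sigma\cap K$ improves $f$, a contradiction.

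We distinguish three cases.

\emph{Case 1: $(\lambda^*,\gamma^*)\neq0$.} By Lemma \ref{lem:escape}, which is needed only if $K=X$, we reach an optimal vertex or a side in $O(1)$ steps. In the second event, Lemma \ref{lem:side} takes us to a vertex $u$. Let $F$ be the vertex or edge of $\Pi$ on which $\lambda^*t+\gamma^*h$ is maximized. For every $z$, the maximum over $\Pi_z$ is attained exactly on the corresponding face. By ($\ast$), the vertex $u$ lies over a node in $F$. An edge of $G$ from a vertex over a node in $F$ to a vertex over a node outside $F$ has constant $z$, so it strictly decreases $f^*$. By (\ref{eqn:guide}), it strictly decreases $f$. Hence, every monotone walk from $u$ stays over the at most three nodes in $F$, and we reach an optimal vertex in $O(1)$ further steps.

\emph{Case 2: $(\lambda^*,\gamma^*)=0$ and $\mu^*_1\neq0$.} Let $\Sigma$ be the side on which $z_1$ has the sign of $\mu^*_1$. All maximizers of $f^*$ over $K^0$ lie in $\Sigma^0$. Vertices over different ports are adjacent only if the ports share a chord. Thus, within $O(1)$ improving steps, we are at an optimal vertex or over a vertex of $\Pi$. In the second event, transversal edges that improve the linear function $\mu^*z$ lead to $\Sigma$ in $O(1)$ steps. They also improve $f$. We then apply Lemma \ref{lem:side} and reach a vertex $u$. By ($\ast$), the point $u^0$ maximizes $f^*$ over $K^0$. By (\ref{eqn:guide}), every edge of $K$ that leaves $\Sigma$ at $u$ decreases $f$. Therefore, $u$ has no improving edge in $K$ and is optimal.

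\emph{Case 3: $f^*=\pm z_2$.} This case occurs only for $K=X$. Every vertex outside the facet $X_\pm$ of the same sign has a transversal edge that improves $f^*$, and hence $f$. We reach this facet in $O(1)$ steps, and it contains all optimal vertices. We finish by using the bound for $\md(X_\pm)$.
\qed
\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:monotone}
For every odd $n\geq3$, there is a simple $4$-polytope $X$ with $O(n)$ facets and a linking function $t$ such that $\mD(X)=O(\log n)$, while the $2$-sum
\[
R=\{(x,x')\in X\times X: t(x)-t(x')=3\}
\]
is a simple $7$-polytope with
\[
d(R)=O(\log^2n)\qquad\text{and}\qquad \md(R)\geq 2n.
\]
Moreover, $R=P\oplus_2Q$ for simple polytopes $P$ and $Q$ with $\md(P),\md(Q)=O(\log n)$.
\end{thm}

\begin{proof}
Let $X$ be the block from Lemma \ref{lem:block}, and write $x=(t,h,z)$ and $x'=(t',h',z')$. The bound on $d(R)$ follows from Proposition \ref{prp:quadratic}. Modulo $6$, the $t$-coordinate of every vertex of $X$ is within $\frac1{10}$ of $\frac12$, $1$, $2$ or $3$. Hence, the hyperplane $t-t'=3$ contains no vertex of the simple polytope $X\times X$, and $R$ is a simple $7$-polytope. In Equation \ref{eqn:2sum}, we take $ax=t$, $bx'=-t'$, $\alpha=6n+2$ and $\beta=1-6n$. Then $P$ is affinely isomorphic to $X$, and $Q$ is a slice that contains no vertex of $X$. This proves the last statement.

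For the lower bound, we use the objective $h+h'/r$. For $0\leq j<n$, define
\begin{align*}
S_{2j}&=\{(x,x')\in R: x\text{ is a vertex of stage } j,\ x'\in E_j\},\\
S_{2j+1}&=\{(x,x')\in R: x\in E_{j+1},\ x'\text{ is a vertex of stage } j\}.
\end{align*}
Up to an error of $\frac1{10}$, we have $t'\in[6j-2,6j]$ on $S_{2j}$ and $t\in[6j+4,6j+6]$ on $S_{2j+1}$. In both cases, the point on the axis edge lies in its relative interior. Thus, these are disjoint nonempty sets of vertices of $R$. None of these vertices is optimal: because all slopes $\sigma_i$ are positive, we can slightly increase $t$, $t'$, $h$ and $h'$ while keeping $z$ and $z'$ fixed.

We claim that, for $k<2n-1$, every improving step from $S_k$ ends in $S_k$ or $S_{k+1}$. Consider the seven edges at a vertex $(x,x')\in S_{2j}$.

Three of them keep $x$ fixed and leave one of the three facets that contain $E_j$. Along such an edge, $t'$ is constant, $z'$ moves away from $0$ along a crease of $\phi$, and $h'=\ell_{3j}(t')+\delta r^{j+1}\phi(z')$. The function $\phi$ strictly decreases along each of its creases, so the objective strictly decreases.

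Along each of the other four edges, $x$ follows an edge of $X$ and $x'$ stays on $E_j$. The edge $E_j$ has slope $r^{-2j}$, so the change in the objective is
\[
\Delta h+\tfrac1r\,r^{-2j}\Delta t=\Delta g_j(x).
\]
By Lemma \ref{lem:closed}, the change is negative if $x$ follows an exit. It is also negative if $x$ moves back along $E_j$. If $x$ follows an edge to another vertex of stage $j$, then $x'$ remains in the relative interior of $E_j$, and the step ends in $S_{2j}$. The only other possibility is that $x$ moves forward along $E_{j+1}$. That step ends when $x'$ reaches the end of $E_j$, which is a vertex of stage $j$. So it ends in $S_{2j+1}$.

At a vertex of $S_{2j+1}$, the same argument applies with the two copies interchanged. Now $x$ stays on $E_{j+1}$, which has slope $r^{-2j-2}$, and the change in the objective is
\[
r^{-2j-2}\Delta t'+\tfrac1r\Delta h'=\tfrac1r\,\Delta g_j(x').
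\]
If $x'$ moves forward along $E_{j+1}$ and $j<n-1$, then the step ends when $x$ reaches stage $j+1$, that is, in $S_{2j+2}$. This proves the claim.

A monotone walk from $S_0$ to an optimal vertex must therefore visit each of $S_0,\ldots,S_{2n-1}$ and then leave $S_{2n-1}$. It has at least $2n$ steps.
\qed
\end{proof}

Every edge excluded in the proof strictly decreases the objective. Thus, the lower bound also holds for all nearby objectives, including generic ones. Started in $S_0$, the simplex method needs at least $2n$ pivots under every pivot rule.

\begin{rmk}
Consider the largest monotone diameter of a $2$-sum of simple $4$-dimensional blocks $X$ and $Y$ with $\mD(X),\mD(Y)\leq D$. This quantity is $2^{\Theta(D)}$. Theorem \ref{thm:monotone} gives the lower bound. For the upper bound, the graph of each block is $4$-regular with diameter at most $D$, so it has $O(3^D)$ vertices and edges. The $2$-sum then has only $O(9^D)$ vertices.
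\end{rmk}

\subsection{Comparison with Appending a Unit Column}

Appending a unit column is the special $2$-sum that intersects a block with a halfspace \cite[Section 2.1]{bgl-23}. In this case, the bound for monotone walks remains linear.

\begin{prp}
If $K$ is a polytope and $H^+$ is a closed halfspace with boundary $H$, then
\[
\md(K\cap H^+)\leq 2\md(K)+\md(K\cap H)+1.
\]
\end{prp}

\begin{proof}
From a vertex off $H$, follow a shortest monotone walk of $K$ to an optimal vertex, and stop if the walk meets $H$. If it does not, we are done. Otherwise, or if we start on $H$, walk to an optimal vertex of the face $K\cap H$. If this vertex is not optimal in $K\cap H^+$, then one more step reaches a vertex of $K$ that is better than every point of $K\cap H$. A shortest monotone walk of $K$ from there cannot meet $H$, so it stays in $H^+$.
\qed
\end{proof}

\section{A Lower Bound for the $3$-Sum}\label{sec:3sum}

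We now return to arbitrary walks. Let $n\geq2$, and let $\Delta$ be the simplex whose vertices are the unit vectors $e_0,\ldots,e_n$ of $\R^{n+1}$. Let $t(w)=\sum_i iw_i$ for $w\in\Delta$, and let
\[
q(t)=\max_{0\leq i\leq n}(2it-i^2).
\]
On $[0,n]$, we have $0\leq q\leq n^2$, and the $i$th term attains the maximum exactly when $|t-i|\leq\frac12$. Our block is
\[
Z=\{(w,h): w\in\Delta,\ q(t(w))\leq h\leq 4n^2\},
\]
with linking map $\pi(w,h)=(t(w),h)$.

The vertices of $Z$ are the points $(e_i,4n^2)$, the points $(e_i,q(i))$, and the points $(w,q(t(w)))$ for which $w$ lies on an edge of $\Delta$ and $t(w)\in\mathbb Z+\frac12$. Exactly $n+1$ inequalities are tight at each of them. Thus, $Z$ is a simple $(n+1)$-polytope with at most $2n+3$ facets.

\begin{lem}\label{lem:Z}
We have $d(Z)\leq7$. If $L\subseteq\R^2$ is a closed convex subset of a line, then $d(Z\cap\pi^{-1}(L))\leq5$. In particular, $D(Z)\leq7$.
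\end{lem}

\begin{proof}
The slice $\{w\in\Delta:t(w)=s\}$ has one vertex on each edge $e_je_k$ with $j<s<k$. Two of these vertices are adjacent if their edges share an endpoint. If $s$ is an integer, then $e_s$ is a further vertex, adjacent to all others. Hence, every slice of $\Delta$ has diameter at most $2$.

Consider a vertex of $Z$ with $t=i+\frac12$ over the edge $e_je_k$, where $j\leq i<k$. In at most one step, we reach the vertex with the same value of $t$ over $e_ie_k$. From there, we step to $(e_i,q(i))$ and then to $(e_i,4n^2)$. So every vertex of $Z$ is within three steps of the facet $h=4n^2$. This facet is a simplex, and therefore $d(Z)\leq7$.

For the second claim, we may assume that $L$ is a point or a segment in $\pi(Z)$. If $t$ is constant on $L$, then $Z\cap\pi^{-1}(L)$ is the product of $L$ and a slice of $\Delta$, and it has diameter at most $3$. Otherwise, it is affinely isomorphic to a slab $\{w\in\Delta:s_0\leq t(w)\leq s_1\}$ with $0\leq s_0<s_1\leq n$. The part of $e_0e_n$ in the slab is an edge $e$ of the slab. Every vertex in one of the two bounding slices is within two steps of an end of $e$. Every other vertex is some $e_i$. From it, we follow $e_ie_0$ to the level $s_0$ and reach an end of $e$ in at most one more step. Hence, the slab has diameter at most $5$.
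\qed
\end{proof}

The short walks in $Z$ use the facet $h=4n^2$. In the following $3$-sum, each copy of $Z$ makes this facet of the other copy infeasible.

\begin{thm}\label{thm:3sum}
For every $n\geq2$, the block $Z$ is simple, has at most $2n+3$ facets and satisfies $D(Z)\leq7$, while the $3$-sum
\[
R=\{((w,h),(w',h'))\in Z\times Z: t(w)-t(w')=\tfrac14,\ h+h'=3n^2\}
\]
is a simple polytope with $d(R)\geq n$. Moreover, $R=P\oplus_3Q$ for nonempty polytopes $P$ and $Q$ with $d(P),d(Q)\leq21$.
\end{thm}

\begin{proof}
Write $t=t(w)$ and $t'=t(w')$. Because $h,h'\geq0$, the inequalities $h,h'\leq4n^2$ are never tight on $R$. Thus, $R$ is affinely isomorphic to
\[
\{(w,w',h): (w,w')\in T,\ q(t)\leq h\leq 3n^2-q(t')\},
\]
where $T=\{(w,w')\in\Delta\times\Delta:t-t'=\frac14\}$. The polytope $T$ is simple, and its vertices have $t\in\mathbb Z\cup(\mathbb Z+\frac14)$. The two bounds on $h$ are never tight together, and their breakpoints have $t\in\mathbb Z+\frac12$ and $t\in\mathbb Z+\frac34$, respectively. It follows that $R$ is simple.

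Consider an edge of $R$ on which $t$ is not constant, and take a point in its relative interior. One of the inequalities $h\geq 2it-i^2$ or $h'\geq 2it'-i^2$ is tight there. Otherwise, we could move $h$ in both directions while keeping $w$ and $w'$ fixed, and this would be the direction of the edge. The inequality is then tight along the whole edge. Hence, $t$ or $t'$ stays in $[i-\frac12,i+\frac12]$, and $t$ changes by at most $1$ along the edge. The minimum and maximum of $t$ on $R$ are $\frac14$ and $n$, so $d(R)\geq n$.

Finally, in Equation \ref{eqn:3sum}, let the linking functions be $(t,h)$ on the first block and $(-t',h')$ on the second. Let $(\alpha_1,\alpha_2)$ and $(\beta_1,\beta_2)$ be their values at any point of $R$. Then $P$ and $Q$ are nonempty, and $R=P\oplus_3Q$. Eliminating $s_1$ and $s_2$ shows that each summand is affinely isomorphic to the intersection of $Z$ with the preimages under $\pi$ of two half-planes. By Lemmas \ref{lem:cut} and \ref{lem:Z}, its diameter is at most $7+2(5+2)=21$.
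\qed
\end{proof}

\begin{rmk}
For the $2$-sum, two $\mathbf x$-vertices in a common band are at linear distance \cite[Lemma 5]{bgl-23}. In terms of sections, even this statement fails for the $3$-sum. Take the two vertices of $R$ whose first components are $(e_1,q(1))$ and $(e_n,q(n))$ and for which $w'$ lies on the edge $e_0e_n$. Both first components are vertices of $Z$. Both second components lie in the relative interior of the same $2$-face of $Z$, so they have the same support in standard form. Thus, these are $\mathbf x$-vertices with the same band in the sense of \cite[Definition 6]{bgl-23}, and their distance is at least $n-1$.
\end{rmk}

\section{Conclusion and Outlook}\label{sec:outlook}

The diameters of the blocks and their sections give a quadratic bound on the diameter of a $2$-sum. We showed that two natural extensions of this statement fail. For monotone walks, the growth is exponential already for simple $4$-dimensional blocks. For the $3$-sum, there is no bound at all. A general diameter bound for $3$-sums must therefore use further information, such as the number of facets, the diameters of faces, or the diameters that arise when the other right-hand sides change.

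Three questions remain. First, do similar lower bounds hold when the diameters of the blocks are maximized over all right-hand sides? Second, our monotone example uses a $2$-dimensional rectangle $\Omega$, and hence $4$-dimensional blocks. Is there a polynomial bound for monotone walks when one block has dimension $3$? Third, for blocks of arbitrary dimension, is the monotone diameter of a $2$-sum bounded by any function of $\mD(X)$ and $\mD(Y)$?

\end{document}
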